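\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Obp}{\overline{\Omega'}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\WF}{\mathrm{WF}}

\begin{document}

\title{Identification of Multivariate Measurement Error Models with Curved Signals and No Injective Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a continuous and nonlinear counterpart of Kruskal's uniqueness theorem. A vector of $L$ arbitrarily dependent factors, with a smooth and compactly supported density, is observed through three conditionally independent measurements of dimensions $K_i<L$, none of them injective. Each measurement is an unknown smooth signal of the factors, contaminated by an unknown error that may depend on the signal and is ordinary smooth in an operator sense. Suppose that each signal has full rank, that every two signals jointly embed the latent vector with $K_i+K_j>L$, and that the signals satisfy explicit curvature conditions. Among such models, the data determine $L$, and they determine the latent distribution and the three measurement distributions up to a smooth relabeling of the latent vector. Given the rank conditions, the curvature conditions hold for almost every polynomial perturbation, of degree up to $4L+3$, of any analytic signals. Three $K$-dimensional measurements can thus identify up to $2K-1$ factors, whereas Kruskal's inequality stops at $3K/2-1$. An example shows that uniqueness can fail without curvature.
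\end{abstract}

\newpage

\section{Introduction}

Skills, health and preferences have many dimensions, and a single test or survey module rarely responds to all of them. The response is usually nonlinear, and the size and direction of the error usually depend on the quantity being reported. A researcher with three such instruments would like to know whether the decomposition
\begin{equation}\label{eq:decomp}
p(X^1,X^2,X^3)=\int p(X^1|X^*)\,p(X^2|X^*)\,p(X^3|X^*)\,p(X^*)\,dX^*
\end{equation}
is unique. When $X^*$ takes finitely many values, Kruskal (1977) shows that it can be unique even though no measurement is injective. Hu (2025) poses the extension to continuous $X^*$ as an open question. He obtains identification without injectivity for linear signals, additive errors and independent factors. His nonlinear theorem needs independent factors, one measurement of full signal rank, and a high-level uniqueness assumption.

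This paper proves uniqueness in a model where the signals are nonlinear and unknown, the errors are nonclassical and unknown, the factors are dependent, and no measurement is injective. Measurement $X^i\in\R^{K_i}$ depends on $X^*\in\R^L$ through a signal $g_i(X^*)\in\R^{K_i}$, with $K_i<L$. Under smoothness, rank and curvature conditions, Kruskal's inequality $K_1+K_2+K_3\ge 2L+2$ can be replaced by the weaker requirement
\begin{equation}\label{eq:pairs}
K_i+K_j\ge L+1\qquad\text{for all } i\ne j .
\end{equation}
For instance, three 7-dimensional measurements can identify 13 dependent factors, while Kruskal's inequality allows 9. The curvature conditions concern only the signals and the latent support, and they hold generically. Apart from smoothness and compact support, the latent density is unrestricted.

The main idea is that curvature can do the work of injectivity. If one factor matrix of a finite tensor has full column rank, a suitable test function of that measurement isolates a single latent value. A test function of a non-injective measurement can at best isolate a level set of its signal. But if the test function oscillates rapidly and the signals are curved, its contributions along the level set cancel, except at finitely many points. Inequality (\ref{eq:pairs}) guarantees that such points exist. We deduce that, in two observationally equivalent models, a typical conditional distribution of one model is built from finitely many conditional distributions of the other. A second argument reduces finitely many to one.

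Several literatures bear on this problem. Allman, Matias and Rhodes (2009) apply Kruskal's theorem to discrete latent variables. For continuous ones, Hu and Schennach (2008) and Zheng et al.\ (2025) allow general errors but assume injective measurements. Kotlarski (1967) and Gassiat, Le Corff and Leh\'ericy (2022) treat unknown errors that are additive and independent of the signal, and the latter paper covers nonlinear, low-dimensional signals. Yao et al.\ (2024) study nonlinear views of subsets of dependent factors, with each view an invertible function of its factors. On the technical side, the search for low-rank slices of a tensor goes back to Harshman (1970) and Kruskal (1977). Our geometric setting is the double fibration of Guillemin and Sternberg (1977), and we use their result on the singularities of generalized Radon transforms. In that theory the transform is known. Here it is unknown, and it is observed only after unknown operators have acted on each of its arguments. The last step of our proof is in the spirit of Peetre (1959), and the genericity proof uses the jet-counting method of Thom and Tougeron (Tougeron, 1972).

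The result has limitations. Uniqueness is proved within the class of models that satisfy our assumptions. Each error depends on the factors only through its own signal. Normal errors and unbounded latent supports are excluded. Every two signals must together determine the latent vector, so the theorem does not contain the linear results of Hu (2025), where independence of the factors makes up for a deficient stacked loading matrix. We do not claim that (\ref{eq:pairs}) is necessary.

Section 2 sets up the model. Section 3 introduces the curvature conditions and shows that they are generic. Section 4 gives the identification theorem and an example, and Section 5 summarizes. Proofs are collected in the Appendix.

\section{A 3-measurement model with nonlinear signals}

We observe $X^i\in\R^{K_i}$ for $i=1,2,3$, numbered so that $K_1\ge K_2\ge K_3$. The latent vector is $X^*\in\R^L$, with typical value $z$. The signal behind $X^i$ is
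\[
Y^i=g_i(X^*),\qquad g_i:\R^L\to\R^{K_i}.
\]
Throughout, smooth means infinitely differentiable.

\begin{assumption}\label{a:model}
\begin{enumerate}
\item Given $X^*=z$, the measurements are independent and $X^i$ has distribution $P_i(\cdot\,|\,g_i(z))$, where $P_i$ is a Markov kernel on $\R^{K_i}$.
\item The maps $g_i$ are smooth, and $X^*$ has a smooth density $p$ on $\R^L$ with compact support.
\end{enumerate}
\end{assumption}

Write $\Omega=\{p>0\}$, so that the support is $\Ob$. The unknowns are $L$, $p$, the signals $g_i$ and the kernels $P_i$. The linear model $X^i=M^iX^*+\varepsilon^i$ has $g_i(z)=M^iz$ and a convolution kernel.

Let $H^\infty$ be the space of smooth functions all of whose derivatives, including the function itself, are square integrable. Define
\[
(T_i\varphi)(y)=\int\varphi(x)\,P_i(dx\,|\,y).
\]
The transpose $T_i^t$ is the operator $L_{X^i|Y^i}$ that takes the density of the signal to the density of the measurement.

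\begin{assumption}\label{a:error}
For each $i$, both $T_i$ and $T_i^t$ map $H^\infty$ one-to-one onto itself.
\end{assumption}

This is an operator version of ordinary smoothness. It says nothing about where the error distribution is centered. It holds in the following cases (see Section \ref{s:examples}).
\begin{enumerate}
\item[(a)] \emph{Additive errors} whose characteristic function satisfies $|\phi(\zeta)|\ge c(1+|\zeta|)^{-b}$ for some $b,c>0$, such as Laplace or gamma errors.
\item[(b)] \emph{Misreporting.} With probability $q(y)\le\bar q<1/2$, the signal is replaced by a draw from a density $r(x|y)$, where $q(y)r(x|y)$ is a Schwartz function of $(x,y)$.
\item[(c)] \emph{Biased and heteroskedastic errors of Laplace type.} The measurement is the position, at an independent unit exponential time, of a diffusion started at $y$. The generator is elliptic, has smooth coefficients, and equals the Laplacian outside a ball.
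\item[(d)] \emph{Any finite composition} of such errors and of diffeomorphisms that, together with their inverses, have bounded derivatives of all positive orders.
\end{enumerate}
The researcher does not need to know which case applies.

\begin{assumption}\label{a:rank}
For all $i\ne j$, $K_i<L<K_i+K_j$. On $\Ob$, the Jacobian $Dg_i$ has rank $K_i$, and the pair $(g_i,g_j)$ is one-to-one with a Jacobian of rank $L$.
\end{assumption}

The operator $L_{X^i|X^*}$ first integrates a density over the level sets of $g_i$, which have dimension $L-K_i\ge1$. Each of the three operators therefore has an infinite-dimensional null space. Merging two measurements produces an injective one but leaves only two blocks, so the problem cannot be reduced to an injective 3-measurement model in this way.

\section{Curvature in place of injectivity}

Since $K_i+K_j>L$, the row spaces of $Dg_i(z)$ and $Dg_j(z)$ intersect nontrivially. At each $z$, some linear combination of $Y^i$ thus has the same gradient as some linear combination of $Y^j$.

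\begin{definition}
A \textbf{tangency} of signals $i$ and $j$ is a triple $(z,\xi,\eta)$ with $\xi\ne0$ and
\begin{equation}\label{eq:tangency}
Dg_i(z)^T\xi=Dg_j(z)^T\eta .
\end{equation}
The set of tangencies with $z\in\Omega$ is $C_{ij}$. For $y\in\R^{K_i}$ and $\xi\ne0$, let
\begin{align*}
F_{ij}(y,\xi)&=\{z\in\Ob:\ g_i(z)=y\text{ and (\ref{eq:tangency}) holds for some }\eta\},\\
\Gamma_{ij}(y)&=\{g_j(z):\ z\in\Ob,\ g_i(z)=y\}.
\end{align*}
\end{definition}

The set $\Gamma_{ij}(y)$ consists of the values of $Y^j$ that are compatible with $Y^i=y$. With linear signals, a tangency at one point persists along the whole level set of $g_i$. We require the opposite.

\begin{assumption}\label{a:curv}
For all $i\ne j$:
\begin{enumerate}
\item If $K_i\ge K_j$, every set $F_{ij}(y,\xi)$ is finite.
\item If $y\ne\tilde y$, then $\Gamma_{ij}(y)\cap\Gamma_{ij}(\tilde y)$ contains no submanifold of dimension $L-K_i$.
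\end{enumerate}
When $K_1>K_2$, the following also hold:
\begin{enumerate}
\setcounter{enumi}{2}
\item $F_{12}(g_1(z),\xi)=\{z\}$ for a dense set of $(z,\xi,\eta)\in C_{12}$.
\item The support of $(Y^2,Y^3)$ contains no product of two infinite sets.
\item There is no nonempty open subset of $C_{12}$ on which $\beta(g_3(z))$, for a smooth scalar function $\beta$ with nonvanishing gradient, equals a smooth function of $(g_2(z),\eta)$.
\end{enumerate}
\end{assumption}

Part 2 says that different values of one signal leave different traces in another. It resembles the requirement in Kruskal's theorem that no two columns be proportional. If the two largest measurements have the same dimension, only parts 1 and 2 are needed. All five parts hold generically.

\begin{proposition}\label{p:generic}
Let $\Omega\subset\R^L$ be bounded and open, and let $g_i^0:\R^L\to\R^{K_i}$ be real analytic. Put $g_i=g_i^0+q_i$, where the $q_i$ are polynomial maps of degree at most $4L+3$. For Lebesgue-almost every vector of coefficients, if the signals satisfy Assumption \ref{a:rank}, then they satisfy Assumption \ref{a:curv}.
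\end{proposition}
\noindent\textbf{Proof}: See the Appendix.
\medskip

Assumption \ref{a:rank} is stable under small perturbations. Whenever the dimensions satisfy its inequalities, it holds for linear signals in general position. Almost every small polynomial perturbation of such signals therefore satisfies both assumptions.

\section{Identification of distributions from curved signals}

Consider two models that satisfy Assumptions \ref{a:model}--\ref{a:curv} and generate the same distribution of $(X^1,X^2,X^3)$. Objects of the second model carry a prime, and $L'$ may differ from $L$. Define
\[
\Lambda(f_1,f_2,f_3)=\int f_1(g_1(z))\,f_2(g_2(z))\,f_3(g_3(z))\,p(z)\,dz,\qquad A_i=T_i(T_i')^{-1}.
\]
Conditional independence gives $E[\prod_i\varphi_i(X^i)]=\Lambda(T_1\varphi_1,T_2\varphi_2,T_3\varphi_3)$, and the same holds in the second model. Hence
\begin{equation}\label{eq:equiv}
\Lambda(A_1f_1',A_2f_2',A_3f_3')=\Lambda'(f_1',f_2',f_3')\qquad\text{for all }f_i'\in H^\infty .
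\end{equation}
In Kruskal's theorem, the matrix linking two decompositions turns out to be a scaled permutation. The corresponding goal here is to show that $A_i$ is a change of variables.

Let $\mu_y^i$ be the Schwartz distribution $h'\mapsto(A_ih')(y)$, and let $E_y^i$ be its support. Informally, $\mu^i_y$ expresses $P_i(\cdot|y)$ as a signed mixture of the distributions $P_i'(\cdot|a)$, and $E^i_y$ is the set of values $a$ used in the mixture. Assumption \ref{a:error} alone allows this set to be the whole space. The first step shows that it is finite.

\begin{lemma}\label{l:finite}
For two such models, $E_y^3$ is finite for all $y$ in a dense open subset of $g_3(\Omega)$.
\end{lemma}
\noindent\textbf{Proof}: See the Appendix.
\medskip

The second step turns finite mixtures in one measurement into single points in another.

\begin{lemma}\label{l:point}
For two such models, let $\{j,l\}=\{2,3\}$, and suppose that $E_y^j$ is finite on a dense open subset of $g_j(\Omega)$. Then $L\le L'$. If $L=L'$, then for every $y\in g_l(\Ob)$ the set $E_y^l$ is a single point of $g_l'(\Obp)$.
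\end{lemma}
\noindent\textbf{Proof}: See the Appendix.
\medskip

Applying the lemmas with the models in both orders pins down the kernels of $X^2$ and $X^3$. Their signals determine $X^*$, and the rest of the model follows. This gives the main result.

\begin{theorem}\label{t:main}
Suppose that two models satisfy Assumptions \ref{a:model}--\ref{a:curv} and generate the same distribution of $(X^1,X^2,X^3)$. Then $L=L'$, and there is a diffeomorphism $\Psi:\Ob\to\Obp$ such that $\Psi(X^*)$ has density $p'$ and
\[
P_i(\cdot\,|\,g_i(z))=P_i'(\cdot\,|\,g_i'(\Psi(z)))\qquad\text{for all }z\in\Ob,\ i=1,2,3.
\]
That is, within this class the decomposition (\ref{eq:decomp}) is unique up to a smooth relabeling of $X^*$.
\end{theorem}
\noindent\textbf{Proof}: See the Appendix.
\medskip

Here a diffeomorphism is a bijection that, like its inverse, extends smoothly to a neighborhood. The relabeling cannot be avoided, and it corresponds to the permutation in Kruskal's theorem. A location normalization removes it from the signals.

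\begin{corollary}\label{c:norm}
Suppose, in addition, that known functionals $m_i$, such as the mean or the coordinatewise median, satisfy $m_i[P_i(\cdot|y)]=y$ in both models. Then the two models have the same joint distribution of $(Y^1,Y^2,Y^3,X^1,X^2,X^3)$.
\end{corollary}

When $K_1=K_2=K_3=K$, Theorem \ref{t:main} and Proposition \ref{p:generic} cover every $L$ with $K<L\le 2K-1$.

\subsection{An illustration}

Take three factors and three bivariate measurements. Kruskal's inequality would require $6\ge8$, but (\ref{eq:pairs}) holds. Let
\[
g_1=(z_2,\ z_3+tz_1z_2),\qquad g_2=(z_3,\ z_1+tz_2z_3),\qquad g_3=(z_1,\ z_2+tz_3z_1).
\]
On a given bounded support, Assumption \ref{a:rank} holds for all small $t$.

Suppose that $t\ne0$. By cyclic symmetry, it is enough to check Assumption \ref{a:curv} for $i=1$. The level set $g_1=(a,b)$ is the line $z=(s,a,b-tas)$. The null spaces of $Dg_2$ and $Dg_3$ are spanned by $n_2=(-tz_3,1,0)$ and $n_3=(0,-tz_1,1)$. Along the line,
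\[
Dg_1\,n_2=\big(1,\ t(1+t^2a^2)s-t^2ab\big),\qquad Dg_1\,n_3=\big(-ts,\ 1-t^2s^2\big).
\]
A tangency with signal $j$ requires $\xi\cdot Dg_1\,n_j=0$. This has at most two solutions $s$, so part 1 holds. In coordinates $(u,w)$, the sets $\Gamma_{12}(a,b)$ and $\Gamma_{13}(a,b)$ lie on the curves
\[
(1-t^2a^2)u+taw=b\qquad\text{and}\qquad w=a+tbu-t^2au^2 .
\]
As long as $|ta|<1$, different values of $(a,b)$ give curves with finitely many common points, so part 2 holds. Theorem \ref{t:main} therefore applies for every small $t\ne0$, every smooth density with the given support, and all errors satisfying Assumption \ref{a:error}.

At $t=0$, uniqueness can fail. Let the factors be independent, and add independent errors with Laplace density $\ell$ to all six coordinates. Let $p_3$ be the density of $X_3^*$. Choose nonzero smooth functions $u,w$, compactly supported in $\{p_3>0\}$, such that $1,u,w$ are orthogonal in $L^2(p_3)$. Replace the kernels of the two coordinates that measure $X_3^*$ by
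\[
\ell(x-y)+\epsilon\,u(y)\,(\ell*wp_3)(x)\qquad\text{and}\qquad \ell(x-y)-\epsilon\,w(y)\,(\ell*up_3)(x).
\]
For small $\epsilon$ these are probability densities in $x$. They satisfy Assumption \ref{a:error}, because in the affected coordinate $T_i$ is multiplied by $I+R$, where $R$ has a smooth, compactly supported kernel and $R^2=0$. When their product is integrated against $p_3$, the terms in $\epsilon$ cancel and the term in $\epsilon^2$ vanishes. The distribution of the data is thus unchanged. Yet where $u(y)\ne0$, the first kernel is not a translate of $\ell$, since its kink is still at $x=y$. So the two models are not relabelings of each other, and Assumption \ref{a:curv} cannot simply be dropped.

\section{Summary}

This paper shows that the decomposition of three conditionally independent measurements can be unique for a continuous latent vector without injectivity, linearity, additivity or independent factors. The result holds among models with a smooth, compactly supported latent density, ordinary smooth error operators, and signals that satisfy rank and curvature conditions. The curvature conditions are generic, and the dimension requirement $K_i+K_j>L$ is weaker than Kruskal's. Supersmooth errors, unbounded supports, the range $L\ge K_2+K_3$, and estimation are left open.

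\section{Appendix}

\subsection{Preliminaries}

Test functions may be complex valued, and $\ii=\sqrt{-1}$. Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s$. Then $H^\infty=\bigcap_sH^s$ is a Fr\'echet space with dual $H^{-\infty}=\bigcup_sH^s$. A set is meager if it is a countable union of nowhere dense sets, and comeager if its complement is meager.

An operator on $H^\infty$ that has a transpose on $H^\infty$ has a closed graph. So $A_i^{\pm1}$ and their transposes are continuous. Thus for every $s$ there is a $t$ such that
\begin{equation}\label{eq:cont}
\|A_i^{\pm1}u\|_s\le C\|u\|_t,\qquad \|A_i^{\pm1}u\|_{-t}\le C\|u\|_{-s},
\end{equation}
and $A_i$ extends to a weakly continuous bijection of $H^{-\infty}$. Since $g_i$ is a submersion near $\Ob$, integrating a smooth function supported in $\Ob$ over the level sets of $g_i$ gives a test function. Hence $\Lambda$ is defined, and (\ref{eq:equiv}) remains true, when one argument lies in $H^{-\infty}$. For an argument in position $i$ we always write $f=A_if'$.

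\begin{lemma}\label{l:support}
Fix $i$ and drop it from $A_i$, $\mu^i_y$ and $E^i_y$.
\begin{enumerate}
\item[(a)] $E_y$ is nonempty. If $y_n\to y$, every point of $E_y$ is a limit of points $a_n\in E_{y_n}$. In particular, each set $\{y:|E_y|\le m\}$ is closed.
\item[(b)] No closed null set contains $E_y$ for all $y$ in a nonempty open set.
\item[(c)] Suppose that $E_y$ is finite on a dense open subset of $g_i(\Omega)$. Then there is a dense open $U\subset g_i(\Omega)$ such that, near each point of $U$,
\begin{equation}\label{eq:branches}
(Ah')(y)=\sum_{k=1}^m\sum_{|\alpha|\le r_k}c_{k\alpha}(y)\,(\partial^\alpha h')(\sigma_k(y)).
\end{equation}
The coefficients $c_{k\alpha}$ and the branches $\sigma_k$ are smooth. At each $y$, the points $\sigma_k(y)$ are distinct, and for each $k$ some $c_{k\alpha}(y)$ with $|\alpha|=r_k$ is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mu_y\ne0$ because $A$ is onto. If $Ah'$ is nonzero at $y$ for some $h'$ supported in a given ball, it is also nonzero near $y$.

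(b) Otherwise, take a nonzero test function $u$ supported in the open set. Then $A^tu=\int u(y)\mu_y\,dy$ is a smooth function supported in a null set, so it is zero. But $A^t$ is one-to-one.

(c) It suffices to find, inside any nonempty open subset of $g_i(\Omega)$, a smaller one on which (\ref{eq:branches}) holds. By (a) and Baire's theorem, $|E_y|$ is bounded on a smaller open set. Take a point where it attains its maximum $m$. By (a), for nearby $y$ the set $E_y$ has exactly one point $\sigma_k(y)$ in each of $m$ disjoint small balls. Fixed cutoff functions split $\mu_y$ into pieces $\mu_{y,k}$, supported at $\sigma_k(y)$, whose values on any smooth function are smooth in $y$. Their orders are bounded by (\ref{eq:cont}). The set where an order is maximal is open, so we may assume that the orders are constant.

Let $\tau(y)$ be the first coordinate of $\sigma_k(y)$. Let $n\ge1$ be the least integer such that $(x_1-\tau(y))^n\mu_{y,k}=0$ for all $y$ in the current open set. There are a point $y_1$ and a smooth $u$ with $\mu_{y_1,k}((x_1-\tau(y_1))^{n-1}u)\ne0$. The smooth function $(y,t)\mapsto\mu_{y,k}((x_1-t)^nu)$ vanishes at $t=\tau(y)$ and has a nonzero $t$-derivative at $(y_1,\tau(y_1))$. Since $\tau$ is continuous by (a), it is smooth near $y_1$ by the implicit function theorem. Repeat this for each coordinate and each $k$, shrinking the open set each time. Finally, $c_{k\alpha}(y)=\mu_{y,k}((x-\sigma_k(y))^\alpha)/\alpha!$ is smooth.
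\end{proof}

Next we describe the tangencies. Choose an open $\Omega^+\supset\Ob$ on which each $g_i$ is a submersion and each pair is an embedding. Fix $j\in\{2,3\}$. The tangencies of signals $1$ and $j$ over $\Omega^+$ are the nonzero vectors of a vector bundle of rank $K_1+K_j-L\ge1$. They form a manifold $C_{1j}^+$ of dimension $K_1+K_j$. For $c=(z,\xi,\eta)$ put
\[
\pi_1(c)=(g_1(z),\xi),\qquad \pi_j(c)=(g_j(z),\eta),\qquad F(c)=F_{1j}(g_1(z),\xi).
\]
Let $N_i=\ker Dg_i(z)$, and let $\mathcal H$ be the Hessian of $\xi\cdot g_1-\eta\cdot g_j$ at $z$. Tangent vectors at $c$ solve $\mathcal H\dot z+Dg_1^T\dot\xi=Dg_j^T\dot\eta$. Therefore
\[
\ker D\pi_1\cong\{\dot z\in N_1:\mathcal H\dot z\perp N_j\},\qquad
\ker D\pi_j\cong\{\dot z\in N_j:\mathcal H\dot z\perp N_1\}.
\]
Call $c$ \emph{nondegenerate} if the first space is zero. In that case $\mathcal H$ has rank $L-K_1$ on $N_1\times N_j$. The second space then has dimension $K_1-K_j$, so $\pi_j$ is a submersion at $c$.

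\begin{lemma}\label{l:generic}
Nondegenerate tangencies are open and dense in $C_{1j}$. Let $B\subset\Ob$ be closed and nowhere dense in $\R^L$. For a comeager set of $c\in C_{1j}$, the set $F(c)$ is disjoint from $B$, and every tangency $\tilde c$ over $\Ob$ with $\pi_1(\tilde c)=\pi_1(c)$ is nondegenerate.
\end{lemma}

\begin{proof}
Openness is clear. If density failed, $D\pi_1$ would have a nonzero kernel of constant dimension on some open set. A fiber of $\pi_1$ would then contain a curve. As $(z,\xi)$ determines $\eta$, this contradicts Assumption \ref{a:curv}.1.

Near a nondegenerate point, the immersion $\pi_1$ has a smooth local left inverse $r$. The map $\Theta=r\circ\pi_1$, defined on the full preimage in $C_{1j}^+$ of the domain of $r$, acts between manifolds of equal dimension. For $c$ near the chosen point, $\pi_1(\tilde c)=\pi_1(c)$ implies $\Theta(\tilde c)=c$. By Sard's theorem, the critical values of $\Theta$ form a $\sigma$-compact null set, which is meager. Away from its critical points $\Theta$ is a local diffeomorphism, so the noncritical points lying over $B$ also have a meager image. Every $c$ outside these two sets has the stated properties, because noncritical points of $\Theta$ are nondegenerate.
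\end{proof}

We use two published facts about wave front sets. For $a\in C_c^\infty(\Omega^+)$, define the generalized Radon transform $R_a$ by $\langle R_af,v\rangle=\int v(g_1(z))f(g_j(z))a(z)\,dz$.
\begin{enumerate}
\item[(R1)] Every point of $\WF(R_af)$ equals $\pi_1(c)$ for a tangency $c$ over the support of $a$ with $\pi_j(c)\in\WF(f)$.
\item[(R2)] Let $c=(z,\xi,\eta)$ be nondegenerate, let $a(z)\ne0$, and let $a$ be supported in a small enough neighborhood of $z$. If $\pi_j(c)\in\WF(f)$, then $\pi_1(c)\in\WF(R_af)$.
\end{enumerate}
Fact (R1) holds because $R_a$ is a Fourier integral operator with canonical relation $C_{1j}^+$. Fact (R2) is the recovery of singularities under the Bolker condition. Near $c$ the map $\pi_1$ is a one-to-one immersion, so the microlocalized normal operator is pseudodifferential and elliptic at $\pi_j(c)$. See Guillemin and Sternberg (1977, Chapter VI), Guillemin (1985) and H\"ormander (1985, Section 25.2). Mazzucchelli, Salo and Tzou (2023) review this theory and prove its analytic version.

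\begin{lemma}\label{l:radon}
Let $\{j,l\}=\{2,3\}$, and let $c=(z,\xi,\eta)\in C_{1j}$ be nondegenerate. Put $f\in H^{-\infty}$ in position $j$ and $h\in H^\infty$ in position $l$ of $\Lambda$, and suppose that the result is zero for every first argument. If $\pi_j(c)\in\WF(f)$ and $f$ vanishes near $g_j(\tilde z)$ for all $\tilde z\in F(c)\setminus\{z\}$, then $h(g_l(z))=0$.
\end{lemma}

\begin{proof}
We have $R_af=0$ for $a=p\cdot(h\circ g_l)$. Write $a=a_1+a_2$, where $a_1$ is supported close to $z$ and $a_2$ vanishes near $z$ and outside $\Ob$. By (R1), $\pi_1(c)\notin\WF(R_{a_2}f)=\WF(R_{a_1}f)$. By (R2), $a(z)=0$. Finally, $p(z)>0$.
\end{proof}

By Lemma \ref{l:support}(a), Lemma \ref{l:finite} will follow once we show that $\{y:E_y^3\text{ is finite}\}$ is nonmeager in every nonempty open subset of $g_3(\Omega)$.

\subsection{Proof of Lemma \ref{l:finite} when $K_1=K_2$}

Take $c=(z_0,\xi,\eta)\in C_{12}$ in the comeager set of Lemma \ref{l:generic}, with $B$ empty, and let $F=F(c)$. We show that $E^3_{g_3(z_0)}$ is finite. This is enough, because $c\mapsto g_3(z_0)$ is a submersion, and preimages of meager sets under a submersion are meager.

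\medskip\noindent\emph{Step 1: Two estimates in the first model.}
Let $\chi\ge0$ be smooth, supported in the unit ball, and equal to one near zero. For large $\lambda$ put
\[
v_\lambda(y)=e^{\ii\lambda\xi\cdot y}\chi\big(\lambda^{2/3}(y-g_1(z_0))\big),\qquad
f_\lambda(y)=e^{-\ii\lambda\eta\cdot y}\chi\big(\lambda^{2/3}(y-g_2(z_0))\big).
\]
Because $(g_1,g_2)$ is an embedding, the integrand of $\Lambda(v_\lambda,f_\lambda,h)$ is supported within $O(\lambda^{-2/3})$ of $z_0$. The phase is stationary at $z_0$, so it varies by $O(\lambda^{-1/3})$ on this set. Both cutoffs equal one on a ball whose radius is of order $\lambda^{-2/3}$. Hence
\begin{equation}\label{eq:lower}
h(g_3(z_0))\ne0\quad\Longrightarrow\quad\liminf_{\lambda\to\infty}\lambda^{2L/3}|\Lambda(v_\lambda,f_\lambda,h)|>0 .
\end{equation}

Now suppose that all derivatives of $h$ of order less than $n$ vanish on $g_3(F)$. We claim that
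\begin{equation}\label{eq:upper}
|\Lambda(v_\lambda,f,h)|\le C\lambda^{-n/6}\sup|f|\qquad\text{for all }f\in H^\infty .
\end{equation}
Let $\theta(z)$ be the orthogonal projection of $Dg_1(z)^T\xi$ on $\ker Dg_2(z)$. The zero set in $\Ob$ of the map $(g_1-g_1(z_0),\theta)$ is $F$. At a point of $F$, the derivative of $\theta$ in direction $\dot z$ is the projection of $\mathcal H\dot z$ on $N_2$. By nondegeneracy, the map has an injective derivative there. Compactness then gives
\[
|g_1(z)-g_1(z_0)|+|\theta(z)|\ge C^{-1}\operatorname{dist}(z,F)\qquad\text{on }\Ob .
\]
Split the integral with a smooth cutoff that equals one within $\lambda^{-1/6}$ of $F$ and vanishes beyond $2\lambda^{-1/6}$. The near part obeys (\ref{eq:upper}) by Taylor's theorem. On the far part, $|g_1-g_1(z_0)|\le\lambda^{-2/3}$, so $|\theta|\ge C^{-1}\lambda^{-1/6}$. Integrate by parts repeatedly with $(\ii\lambda|\theta|^2)^{-1}\theta\cdot\nabla$. This operator reproduces $e^{\ii\lambda\xi\cdot g_1}$ and annihilates $f\circ g_2$. Each application gains a factor of order $\lambda^{-1}\lambda^{1/6}\lambda^{2/3}=\lambda^{-1/6}$. After $n$ applications we obtain (\ref{eq:upper}).

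\medskip\noindent\emph{Step 2: An estimate in the second model.}
For $b\in g_2'(\Obp)$ and a unit vector $\omega$, let $\Phi(b,\omega)=g_3'(F_{21}'(b,\omega))$. This set is finite by Assumption \ref{a:curv}.1, since $K_2=K_1$. Suppose that $h'$ vanishes near it. Then the projection of $(Dg_2')^T\omega$ on $\ker Dg_1'$ has no zero on the part of the support of $p'\cdot(h'\circ g_3')$ where $g_2'=b$. By compactness, it stays bounded away from zero when $g_2'$ ranges over a neighborhood $O$ of $b$ and the direction ranges over a conic neighborhood $V$ of $\omega$. Integration by parts along this vector field does not differentiate functions of $g_1'$. So for $\psi\in C_c^\infty(O)$, $\zeta\in V$ and every $M$,
\begin{equation}\label{eq:second}
|\Lambda'(v',\psi e^{\ii\zeta\cdot},h')|\le C_M(1+|\zeta|)^{-M}\sup|v'| .
\end{equation}
Let $Q$ be the operator that restricts the Fourier transform of a function to a measurable subset of $V$ and then multiplies the function by $\psi$. It is bounded on every $H^s$. Integrating (\ref{eq:second}) against the Fourier transform of $f'$ and using the Cauchy--Schwarz inequality gives, for every $M$,
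\begin{equation}\label{eq:secondQ}
|\Lambda'(v',Qf',h')|\le C_M\,\|f'\|_{-M}\sup|v'| .
\end{equation}

\medskip\noindent\emph{Step 3: Comparison.}
By (\ref{eq:cont}) and the Sobolev inequality, there are positive integers $s,t$ with $\sup|A_2u|\le C\|u\|_s$ and $\|A_2^{-1}u\|_s\le C\|u\|_t$. Set $n=6(t+L)$. Let $W$ be the finite-dimensional space spanned by the distributions
\[
h'\mapsto\partial^\alpha(A_3h')(y),\qquad y\in g_3(F),\ |\alpha|<n .
\]
The elements of $W$ with finite support form a subspace $W_0$. The supports of a basis of $W_0$ have a finite union $E$, which supports every element of $W_0$. Let $h_0'\in H^\infty$ vanish near $E$. We show that $h_0(g_3(z_0))=0$, which gives $E^3_{g_3(z_0)}\subset E$.

For any finite set $\Phi$, there is an $h'$ that vanishes near $\Phi$ and satisfies $w(h')=w(h_0')$ for all $w\in W$. If there were none, linear algebra in the dual of $W$ would give a $w\in W$ that annihilates all functions vanishing near $\Phi$ but not $h_0'$. Such a $w$ is supported in $\Phi$. It thus belongs to $W_0$ and annihilates $h_0'$, a contradiction.

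Apply this to every $\Phi(b,\omega)$. Finitely many of the resulting neighborhoods $O\times V$ cover the compact set of pairs $(b,\omega)$. A fine partition of unity in $b$ and a fine partition of the directions give finitely many operators $Q_k$ and functions $h_k'$ with three properties. First, $\sum_kQ_kf'=f'$ on $g_2'(\Obp)$. Second, each pair $(Q_k,h_k')$ satisfies (\ref{eq:secondQ}). Third, all derivatives of $h_0-h_k$ of order less than $n$ vanish on $g_3(F)$. By (\ref{eq:equiv}),
\begin{equation}\label{eq:split}
\Lambda(v_\lambda,f_\lambda,h_0)=\sum_k\Lambda'(v_\lambda',Q_kf_\lambda',h_k')+\sum_k\Lambda(v_\lambda,A_2Q_kf_\lambda',h_0-h_k).
\end{equation}

Consider the first sum. By (\ref{eq:cont}), $\sup|v_\lambda'|$ grows at most polynomially in $\lambda$. The Fourier transform of $f_\lambda$ decays rapidly, at scale $\lambda^{2/3}$, away from $-\lambda\eta$, and $\eta\ne0$. Thus $\|f_\lambda\|_{-m}=O(\lambda^{-m})$ for every $m\ge0$. By (\ref{eq:cont}), for every $m$ there is an $M$ with $\|f_\lambda'\|_{-M}=O(\lambda^{-m})$. So by (\ref{eq:secondQ}) the first sum decays faster than any power of $\lambda$.

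In the second sum, $\sup|A_2Q_kf_\lambda'|\le C\|f_\lambda\|_t=O(\lambda^t)$. By (\ref{eq:upper}), the sum is $O(\lambda^{t-n/6})=O(\lambda^{-L})$. Hence (\ref{eq:split}) is $o(\lambda^{-2L/3})$, and (\ref{eq:lower}) gives $h_0(g_3(z_0))=0$. QED.

\subsection{Proof of Lemma \ref{l:finite} when $K_1>K_2$}

For $c=(z,\xi,\eta)\in C_{12}$ let $\Pi(c)=g_3(z)$. Suppose, for a contradiction, that $E_y^3$ is infinite on a comeager subset of a nonempty open set $O\subset g_3(\Omega)$.

\medskip\noindent\emph{Step 1: A good open set.}
The nondegenerate $c$ with $F(c)=\{z\}$ form an open set, because $\pi_1$ is locally one-to-one at such points and $\Ob$ is compact. This set is dense by Assumption \ref{a:curv}.3. Let $\mathcal W$ be a nonempty open subset of it with $\Pi(\mathcal W)\subset O$. Both $\Pi$ and $\pi_2$ are submersions on $\mathcal W$.

Consider the vector fields tangent to the fibers of $\Pi$ or of $\pi_2$, together with their iterated Lie brackets. Shrink $\mathcal W$ so that their span has constant dimension. If the span were not the whole tangent space, Frobenius' theorem would give a local function with nonzero gradient that is constant along both families of fibers. Assumption \ref{a:curv}.5 rules this out. By the Chow--Rashevskii theorem, any two points of a connected open subset of $\mathcal W$ can therefore be joined within that subset by finitely many flows along these fibers. We also take $\mathcal W$ to be a product chart for $\Pi$.

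\medskip\noindent\emph{Step 2: One trace serves a whole fiber of $\pi_2$.}
We claim that for each $\rho\in\pi_2(\mathcal W)$ there is a $b\in g_2'(\Obp)$ such that
\begin{equation}\label{eq:trace}
E^3_{\Pi(c)}\subset\Gamma_{23}'(b)\qquad\text{for all }c\in\mathcal W\text{ with }\pi_2(c)=\rho .
\end{equation}
Let $f$ be the point mass at the base point of $\rho$, so that $\rho\in\WF(f)$. Take a finite smooth partition of unity $1=\psi_0+\sum_{k\ge1}\psi_k$, where $\psi_0$ vanishes near $g_2'(\Obp)$ and the other terms are supported in balls of radius $\epsilon$ centered in $g_2'(\Obp)$. One of the distributions $f_k=A_2(\psi_kf')$ has $\rho$ in its wave front set. It is not $f_0$. Indeed, $\Lambda(\cdot,f_0,h)=0$ for all $h$ by (\ref{eq:equiv}), and Lemma \ref{l:radon} would make every $h$ vanish at a fixed point.

Let $b$ be a limit of the centers of the selected balls along a sequence $\epsilon\to0$. If $h'$ vanishes near $\Gamma_{23}'(b)$, then far enough along the sequence $\Lambda'(\cdot,\psi_kf',h')=0$ for the selected $k$. Hence $\Lambda(\cdot,f_k,h)=0$. Lemma \ref{l:radon} gives $h(\Pi(c))=0$ for all $c\in\mathcal W$ with $\pi_2(c)=\rho$, which is (\ref{eq:trace}).

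The set of pairs $(\rho,b)$ satisfying (\ref{eq:trace}) is closed in $\pi_2(\mathcal W)\times g_2'(\Obp)$. This follows from Lemma \ref{l:support}(a), the openness of $\pi_2$ and the compactness of $\Obp$. So the lexicographically smallest $b$ is a Borel function of $\rho$. Composing it with $\pi_2$ gives a Borel map $J$ on $\mathcal W$ that is constant on the fibers of $\pi_2$ and satisfies $E^3_{\Pi(c)}\subset\Gamma_{23}'(J(c))$. If $E_y^3$ is infinite, $J$ takes finitely many values on $\Pi^{-1}(y)$, by Assumption \ref{a:curv}.4 for the second model.

\medskip\noindent\emph{Step 3: $J$ is constant on a dense subset of an open set.}
The restriction of a Borel map to a suitable comeager set is continuous. By this fact and the Kuratowski--Ulam theorem (Kechris, 1995, Theorems 8.38 and 8.41), there is a comeager $G\subset\mathcal W$ with the following properties. The restriction of $J$ to $G$ is continuous. Whenever a fiber $\Pi^{-1}(y)$ meets $G$, the intersection is dense in the fiber and $E_y^3$ is infinite.

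On each such intersection, $J$ is continuous with finitely many values, so it is locally constant. Let $G_m$ be the set of $c\in G$ such that $J$ is constant on the points of $G$ that lie in the $\Pi$-fiber of $c$ within distance $1/m$ of $c$. These sets cover $G$. So some $G_m$ is dense in a ball $\mathcal W_1\subset\mathcal W$, which we may take to have diameter less than $1/m$.

Let $c,\tilde c\in G\cap\mathcal W_1$ lie in the same fiber of $\Pi$. Choose $c_n\in G_m$ tending to $c$, and $\tilde c_n\in G$ in the fiber of $c_n$ tending to $\tilde c$. Then $J(c_n)=J(\tilde c_n)$ for large $n$, so $J(c)=J(\tilde c)$. Thus on $G\cap\mathcal W_1$ the map $J$ is constant along the fibers of both $\Pi$ and $\pi_2$.

Now take any $c,\tilde c\in G\cap\mathcal W_1$. By Step 1, a composition $\varphi$ of finitely many flows along fibers takes $c$ to $\tilde c$ within $\mathcal W_1$. Each partial composition is a local diffeomorphism. Hence, for a comeager set of starting points near $c$, the starting point and the endpoints of all the flows lie in $G$. For such points $c_n\to c$ we have $J(\varphi(c_n))=J(c_n)$, so $J(\tilde c)=J(c)$.

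Let $b$ be this common value. Then $E_y^3\subset\Gamma_{23}'(b)$ for a dense set of $y\in\Pi(\mathcal W_1)$, and so for all of them by Lemma \ref{l:support}(a). The compact set $\Gamma_{23}'(b)$ is null, because it lies in a manifold of dimension $L'-K_2<K_3$. This contradicts Lemma \ref{l:support}(b). QED.

\subsection{Proof of Lemma \ref{l:point}}

Let $U\subset g_j(\Omega)$ be the set given by Lemma \ref{l:support}(c). Every ball in $U$ contains a point where some branch has a nonsingular Jacobian. Otherwise, by Sard's theorem, the branches would map a smaller closed ball into a compact null set, contrary to Lemma \ref{l:support}(b). So the open sets $U_0\subset U$ on which some branch $\sigma$ is a diffeomorphism have a dense union. Fix such a pair $(U_0,\sigma)$, and let $\Omega_0=\Omega\cap g_j^{-1}(U_0)$. We show that
\begin{equation}\label{eq:incidence}
E^l_{g_l(z)}\subset\Gamma_{jl}'\big(\sigma(g_j(z))\big)\qquad\text{for all }z\in\Omega_0 .
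\end{equation}

Call $z\in\Omega_0$ exceptional if there is a $\tilde z\in\Ob$ with
\[
\tilde z\ne z,\qquad g_1(\tilde z)=g_1(z),\qquad g_j(\tilde z)\in U,\qquad \sigma(g_j(z))\in E^j_{g_j(\tilde z)} .
\]
The exceptional set is the projection of a locally closed set, so it is $\sigma$-compact. To see that it is meager, it suffices to show that its complement is dense.

Countably many local branches describe $E^j_y$ on $U$. By Sard's theorem, for almost every $y\in U_0$ the point $\sigma(y)$ is a regular value of all of them. For such $y$, only countably many $\tilde y\in U$ have $\sigma(y)\in E^j_{\tilde y}$. If $z$ is exceptional and $g_j(z)=y$, then $g_1(z)\in\Gamma_{j1}(\tilde y)$ for one of these $\tilde y$, and $\tilde y\ne y$ because $(g_1,g_j)$ is one-to-one. For each $\tilde y\ne y$, this condition defines a closed subset of the manifold $\Omega\cap g_j^{-1}(y)$. The subset has empty interior by Assumption \ref{a:curv}.2, since $g_1$ embeds the manifold. By Baire's theorem, nonexceptional points are dense in the manifold. They are therefore dense in $\Omega_0$.

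Apply Lemma \ref{l:generic} with $B=\Ob\setminus g_j^{-1}(U)$. For a dense set of nonexceptional $z\in\Omega_0$, we obtain a nondegenerate $c=(z,\xi,\eta)\in C_{1j}$ with $g_j(F(c))\subset U$. Put $b=\sigma(g_j(z))$ and $f=A_j\delta_b$, where $\delta_b$ is the point mass at $b$. We compute $f$ from (\ref{eq:branches}) by approximating $\delta_b$ with test functions supported near $b$. For $\tilde z\in F(c)\setminus\{z\}$, no branch takes the value $b$ at $g_j(\tilde z)$, so $f$ vanishes near that point. Near $g_j(z)$,
\[
f=\sum_{|\alpha|\le r}c_\alpha\cdot(\partial^\alpha\delta_b)\circ\sigma .
\]
This distribution is supported at $g_j(z)$, and it is nonzero because a coefficient of top order is nonzero there. Its Fourier transform is a nonzero polynomial times a phase, so it is singular in every direction. In particular, $\pi_j(c)\in\WF(f)$.

If $h'$ vanishes near $\Gamma_{jl}'(b)$, then $\Lambda'$ vanishes with $\delta_b$ in position $j$ and $h'$ in position $l$. By (\ref{eq:equiv}) and Lemma \ref{l:radon}, $h(g_l(z))=0$. This proves (\ref{eq:incidence}) for a dense set of $z$. Lemma \ref{l:support}(a) and the compactness of $\Obp$ extend it to all of $\Omega_0$.

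Fix $y\in g_l(\Omega_0)$. The map $\sigma\circ g_j$ embeds $\Omega_0\cap g_l^{-1}(y)$ as a submanifold of dimension $L-K_l$. By (\ref{eq:incidence}), this submanifold lies in $\Gamma_{lj}'(a)$ for every $a\in E_y^l$. Since $E_y^l$ is nonempty and $\Gamma_{lj}'(a)$ lies in a manifold of dimension $L'-K_l$, we get $L\le L'$ and $E_y^l\subset g_l'(\Obp)$. If $L=L'$, Assumption \ref{a:curv}.2 for the second model allows only one $a$. As $U_0$ varies, these values $y$ are dense in $g_l(\Ob)$, and Lemma \ref{l:support}(a) completes the proof. QED.

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:norm}}

Lemmas \ref{l:finite} and \ref{l:point} give $L\le L'$. Exchanging the models gives $L=L'$. Lemma \ref{l:point} with $j=3$ shows that the sets $E_y^2$ are single points. We can then apply it with $j=2$ to get the same for $E_y^3$.

Fix $i\in\{2,3\}$, and write $A=A_i$, $D=g_i(\Ob)$ and $D'=g_i'(\Obp)$. We have $E^i_y=\{\sigma(y)\}$ for a map $\sigma:D\to D'$, which is continuous by Lemma \ref{l:support}(a). In the same way, $A^{-1}$ gives a continuous map $\sigma':D'\to D$.

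Let $a\in D'$ and $y=\sigma'(a)$. If $h'$ vanishes near $\sigma(y)$, then $Ah'$ vanishes on a neighborhood of $y$ in $D$. All its derivatives vanish at $y$, because $D$ is the closure of an open set. Now $h'(a)=(A^{-1}Ah')(a)$ is a finite combination of those derivatives, so $h'(a)=0$. Therefore $\sigma(\sigma'(a))=a$. By symmetry, $\sigma$ is a homeomorphism with inverse $\sigma'$.

Apply Lemma \ref{l:support}(c) to $A$ and to $A^{-1}$. Locally on a dense open subset of $D$, the map $\sigma$ is a diffeomorphism and
\[
Ah'=\mathcal D(h'\circ\sigma),\qquad (A^{-1}h)\circ\sigma=\mathcal D'h,
\]
where $\mathcal D$ and $\mathcal D'$ are differential operators whose principal symbols are nonzero polynomials at every point. Since $\mathcal D\mathcal D'$ is the identity and principal symbols multiply, both have order zero. Thus $T_i\varphi(y)=c(y)\,T_i'\varphi(\sigma(y))$ for all $\varphi\in H^\infty$ and some scalar $c(y)$. Both kernels are probability measures, so $c(y)=1$. By continuity, writing $\sigma_i$ for $\sigma$,
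\begin{equation}\label{eq:change}
A_ih'=h'\circ\sigma_i\quad\text{on }g_i(\Ob),\qquad i=2,3 .
\end{equation}
Taking $h'$ equal to a coordinate function near $D'$ shows that $\sigma_i$ extends to a smooth map. So does its inverse.

Let $S=(\sigma_2\circ g_2,\sigma_3\circ g_3)$ and $S'=(g_2',g_3')$. By (\ref{eq:equiv}) and (\ref{eq:change}), for every $\varphi\in H^\infty$ and every product $u=f_2'\otimes f_3'$,
\begin{equation}\label{eq:last}
\int(T_1\varphi)(g_1(z))\,u(S(z))\,p(z)\,dz=\int(T_1'\varphi)(g_1'(z))\,u(S'(z))\,p'(z)\,dz .
\end{equation}
Letting $\varphi$ increase to one shows that $S$ under $p$ and $S'$ under $p'$ have the same distribution. In particular, $S(\Ob)=S'(\Obp)$. By Assumption \ref{a:rank}, $\Psi=(S')^{-1}\circ S$ is a diffeomorphism from $\Ob$ to $\Obp$, and it carries $p$ to $p'$.

For $i=2,3$, the claimed equality of the kernels is (\ref{eq:change}). For $i=1$, change variables by $\Psi$ on the right side of (\ref{eq:last}). Since $S$ is one-to-one and the products $u$ determine a finite measure, $(T_1\varphi)\circ g_1=(T_1'\varphi)\circ g_1'\circ\Psi$ almost everywhere on $\Omega$. By continuity this holds on $\Ob$. As $\varphi$ is arbitrary, the theorem follows.

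For the corollary, apply $m_i$ to both sides of the equality of kernels. This gives $g_i=g_i'\circ\Psi$ on $\Ob$, and the claim follows from the theorem. QED.

\subsection{Proof of Proposition \ref{p:generic}}

Put $k=2L+1$. Polynomials of degree at most $2k+1=4L+3$ can match arbitrary Taylor coefficients up to order $k$ at any two distinct points.

We use the parametric transversality theorem in the following form. Consider $e$ smooth equations in the polynomial coefficients and $u$ auxiliary unknowns, posed on an open set. Call them independent if their derivative with respect to the coefficients is onto. In that case, for almost every coefficient vector, the solutions form a manifold of dimension $u-e$. In particular, there are none if $e>u$. We also use the fact that a real-analytic set contains a regular analytic arc arbitrarily close to each of its non-isolated points. For each part of Assumption \ref{a:curv} we consider countably many systems, so the excluded coefficient vectors form a null set.

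\medskip\noindent\emph{Part 1.}
Suppose that $F_{ij}(y,\xi)$ is infinite. Then there are a regular arc $\gamma(t)$, parametrized by one of the coordinates, and a nonzero smooth $\eta(t)$ such that
\[
g_i(\gamma(t))\text{ is constant},\qquad Dg_i(\gamma(t))^T\xi-Dg_j(\gamma(t))^T\eta(t)=0 .
\]
Take the Taylor coefficients of orders $1,\dots,k$ in the first condition and $0,\dots,k-1$ in the second. This gives $e=(K_i+L)k$ equations. They are independent. The first group can be varied freely through $q_i$. The second can then be varied freely through $q_j$, because $\eta(0)\ne0$ and the gradient of a function along a regular arc can be prescribed arbitrarily. The unknowns are $\xi$ and the Taylor coefficients of $\gamma$ and $\eta$, so $u=K_i+L+(L-1+K_j)k$. For $K_i\ge K_j$,
\[
e-u=(K_i-K_j+1)k-K_i-L>0 .
\]

\noindent\emph{Part 2.}
Let $d=L-K_i\ge1$. A $d$-dimensional submanifold of $\Gamma_{ij}(y)\cap\Gamma_{ij}(\tilde y)$ lifts through the embedding $(g_i,g_j)$ to two local immersions $\gamma,\tilde\gamma:\R^d\to\R^L$ with $\gamma(0)\ne\tilde\gamma(0)$. We may take $\gamma$ to be a graph over $d$ of the coordinates. The maps $g_i\circ\gamma$, $g_i\circ\tilde\gamma$ and $g_j\circ\gamma-g_j\circ\tilde\gamma$ are constant. With $m=\binom{k+d}{d}-1\ge k$, their Taylor coefficients of orders $1,\dots,k$ give $e=(2K_i+K_j)m$ independent equations. The Taylor coefficients of $\gamma$ and $\tilde\gamma$ give $u=2L+(K_i+L)m$ unknowns. Thus
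\[
e-u=(K_i+K_j-L)m-2L>0 .
\]

\noindent\emph{Part 3.}
For $z\ne\tilde z$ and nonzero $\xi,\eta,\tilde\eta$, consider
\[
g_1(z)=g_1(\tilde z),\qquad Dg_1(z)^T\xi=Dg_2(z)^T\eta,\qquad Dg_1(\tilde z)^T\xi=Dg_2(\tilde z)^T\tilde\eta .
\]
These $K_1+2L$ equations are independent, as one sees by varying the values of $q_1$ and the derivatives of $q_2$. There are $2L+K_1+2K_2$ unknowns, so for almost all coefficients the solutions form a manifold of dimension $2K_2$. Since $2K_2<K_1+K_2=\dim C_{12}$, the triples $(z,\xi,\eta)$ that occur in a solution are a null subset of $C_{12}$.

\medskip\noindent\emph{Part 4.}
Suppose that $E\times\tilde E\subset(g_2,g_3)(\Ob)$ with both factors infinite. Near a pair of accumulation points, $(g_2,g_3)(\Omega^+)$ is the zero set of an analytic map $\phi(b,a)$. Restrict everything to a small product neighborhood of this pair. Let $Z$ be the set of $b$ with $\phi(b,a)=0$ for all $a\in\tilde E$, and let $\tilde Z$ be the set of $a$ with $\phi(b,a)=0$ for all $b\in Z$. These analytic sets contain $E$ and $\tilde E$, so each contains a regular arc. The product of the arcs lifts to an immersion $\gamma(s,t)$ such that $g_2\circ\gamma$ does not depend on $t$ and $g_3\circ\gamma$ does not depend on $s$. Up to order $k$, this gives $e=(K_2+K_3)\binom{k+1}{2}$ independent equations in $u=L\binom{k+2}{2}$ unknowns. Since $K_2+K_3\ge L+1$,
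\[
e-u\ge(k+1)(k/2-L)>0 .
\]

\noindent\emph{Part 5.}
We may assume that part 1 holds, so that nondegenerate tangencies are dense in $C_{12}$. They form an open subset of a vector bundle over the pairs consisting of a coefficient vector and a point $z$. Over them, $\ker D\pi_2$ is a vector bundle of rank $K_1-K_2\ge1$. Using constant rational coordinates in local frames, choose countably many local smooth sections $c(z)$ whose values are dense in $C_{12}$ for each coefficient vector under consideration. Along each one, choose a nowhere zero section of $\ker D\pi_2$, and let $V(z)\ne0$ be its $z$-component. These choices depend smoothly on the coefficients of $q_1$ and $q_2$, and they do not involve $q_3$.

If part 5 fails, then for one of these fields $V\cdot\nabla(\beta\circ g_3)=0$ near some point $z$, with $\nabla\beta(g_3(z))\ne0$. The Taylor coefficients of orders below $k$ give $e=\binom{k+L-1}{L}$ equations. They are independent, because variations of $q_3$ produce arbitrary variations of the Taylor coefficients of $\beta\circ g_3$ up to order $k$, and $V\ne0$. The unknowns are $z$ and a polynomial $\beta$ of degree at most $k$. Here $K_3\le K_2<K_1<L$, so $K_3\le L-2$. With $m=\binom{k+L-2}{L-2}>L$ we obtain
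\[
u\le L+m<2m,\qquad e=\frac{k(k+L-1)}{L(L-1)}\,m>4m .
\]
QED.

\subsection{The examples for Assumption \ref{a:error}}\label{s:examples}

In (a), $T$ and $T^t$ are bounded Fourier multipliers whose reciprocals grow at most polynomially.

In (b), $T$ is multiplication by $1-q$ plus an operator with a Schwartz kernel, so it is Fredholm of index zero on $L^2$. A solution of $T\varphi=0$ lies in $H^\infty$ and satisfies $(1-\bar q)\sup|\varphi|\le\bar q\sup|\varphi|$, so it is zero. Hence $T$ and $T^t$ are invertible on $L^2$. Their form shows that the preimage of a function in $H^\infty$ is in $H^\infty$.

In (c), $T=(I-\mathcal G)^{-1}$, where $\mathcal G$ is the generator. The operator $I-\mathcal G:H^2\to L^2$ is Fredholm of index zero, by linear deformation of $\mathcal G$ to the Laplacian. It is one-to-one by the maximum principle. Duality and elliptic regularity show that it and its transpose are bijections of $H^\infty$.

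In (d), composition with such a diffeomorphism is a bijection of $H^\infty$, as is its transpose. Assumption \ref{a:error} is preserved under products of operators.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.
\item Gassiat, \'E., S. Le Corff and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.
\item Guillemin, V. (1985). On some results of Gelfand in integral geometry. \emph{Proceedings of Symposia in Pure Mathematics} 43, 149--155.
\item Guillemin, V. and S. Sternberg (1977). \emph{Geometric Asymptotics}. American Mathematical Society.
\item Harshman, R. A. (1970). Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics} 16, 1--84.
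\item H\"ormander, L. (1985). \emph{The Analysis of Linear Partial Differential Operators IV}. Springer.
\item Hu, Y. (2025). Identification of multivariate measurement error models. arXiv:2512.02970.
\item Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.
\item Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and Its Applications} 18, 95--138.
\item Mazzucchelli, M., M. Salo and L. Tzou (2023). A general support theorem for analytic double fibration transforms. arXiv:2306.05906.
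\item Peetre, J. (1959). Une caract\'erisation abstraite des op\'erateurs diff\'erentiels. \emph{Mathematica Scandinavica} 7, 211--218; correction in 8, 116--120.
\item Tougeron, J.-C. (1972). \emph{Id\'eaux de fonctions diff\'erentiables}. Springer.
\item Yao, D., D. Xu, S. Lachapelle, S. Magliacane, P. Taslakian, G. Martius, J. von K\"ugelgen and F. Locatello (2024). Multi-view causal representation learning with partial observability. \emph{ICLR}. arXiv:2311.04056.
\item Zheng, Y., Y. Liu, J. Yao, Y. Hu and K. Zhang (2025). Nonparametric factor analysis and beyond. \emph{AISTATS}. arXiv:2503.16865.
\end{list}

\end{document}
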